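\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\LKvr}{\ensuremath{\mathbf{LKv}^r}}
\newcommand{\SLKvr}{\ensuremath{\mathbb{LKV}^r}}
\newcommand{\PSPACE}{\textbf{PSPACE}}
\newcommand{\Kclass}{\textbf{\textsf{K}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\TAUT}{\texttt{TAUT}}
\newcommand{\AxK}{\texttt{K}}
\newcommand{\DISTV}{\texttt{DISTV}}
\newcommand{\VBOT}{\ensuremath{\mathtt{V}\bot}}
\newcommand{\VOR}{\ensuremath{\mathtt{V}{\lor}}}
\newcommand{\MP}{\texttt{MP}}
\newcommand{\NEC}{\texttt{NEC}}
\newcommand{\RE}{\texttt{RE}}
\newcommand{\Sat}{\textnormal{\textsc{Sat}}}

\begin{document}

\title{A short proof of completeness and \PSPACE-completeness\\
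for the logic of knowing what on model class \Kclass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional ``knowing what'' operator says that a name has a single value in all accessible worlds that satisfy a given condition. Ding proved that, over arbitrary Kripke models, the modal logic with this operator is strongly axiomatized by the Wang--Fan system without its S5 axioms, and that its satisfiability problem is \PSPACE-complete. We derive both results from one reduction of modal depth, which is justified by two short lemmas. The proof builds no canonical model, and the resulting tableau keeps no information about values.
\end{abstract}

\section{Introduction}

An agent may know \emph{that} a password has four digits without knowing \emph{what} it is. Plaza \cite{Plaza} added an operator for this second kind of knowledge to epistemic logic. Wang and Fan \cite{WF13,WF14} introduced its conditional version, written here as $\nabla_i(\phi,d)$ and read ``given $\phi$, agent $i$ knows the value of $d$'', and axiomatized it over S5 models. Ding \cite{Ding} studied the logic \LKvr\ of the same language over arbitrary models. He showed that the system \SLKvr\ recalled below is sound and strongly complete, and that satisfiability is \PSPACE-complete.

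The difficulty in both results is that $\neg\nabla_i(\phi,d)$ asks for two successors which disagree on $d$, while the positive $\nabla$-formulas force successors to agree. In \cite{Ding} this difficulty is met twice. Completeness uses a canonical model whose worlds carry two auxiliary functions, and an existence lemma with three cases. Complexity uses a separate tableau whose states carry four auxiliary functions. Gu and Wang \cite{GW} prove completeness through a semantics with ternary relations. They build two maximal consistent sets simultaneously, and recover the values by splitting, unravelling and taking a quotient; for complexity they refer to Ding. A recent tree construction for an arithmetical extension of the S5 logic \cite{HW} also rests on a lemma that produces coordinated pairs of witnesses.

In this paper we prove both of Ding's results, for the full language, by one argument in which witnesses are chosen independently of each other. We group the conditions under which $d$ is known into as few disjunctions as possible, subject to $d$ being known under each disjunction. By minimality these disjunctions exclude each other. To refute $\nabla_i(\phi,d)$ it is then enough that $\phi$ is possible and that no single disjunction covers it. All these requirements are ordinary box and diamond formulas, so the usual successor rule of modal logic takes care of them.

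Several ingredients are borrowed. Ding's tableau already partitions the conditions and uses the blocks as values, and his existence lemma applies the axiom \DISTV\ to a disjunction of conditions, as we do. Taking two copies of a world comes from \cite{WF13,GW}. Obtaining completeness and a space bound by removing one modal layer at a time is a standard method; see \cite{Ladner,HM} and, for a general theory, \cite{SP}. Our contribution is the reduction in Definition~\ref{def} together with the minimality argument that justifies it. Besides elementary modal reasoning and Lindenbaum's lemma, we use two classical results: first-order compactness, to pass from formulas to infinite sets, and Ladner's lower bound for basic modal logic.

Section 2 fixes the logic. Section 3 gives the reduction and proves completeness, and Section 4 reads the same reduction as an algorithm. Section 5 closes with a remark on extracting derivations.

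\section{Preliminaries}

Fix countably infinite sets $\BP$ of proposition letters, $\Ag$ of agents and $\D$ of names. The formulas of \LKvr\ are
$$\phi ::= \top\mid p\mid \neg\phi\mid(\phi\land\phi)\mid\Box_i\phi\mid\nabla_i(\phi,d)\qquad(p\in\BP,\ i\in\Ag,\ d\in\D).$$
The other connectives are the usual abbreviations, and $\Diamond_i$ is $\neg\Box_i\neg$. Conjunctions and disjunctions of finite sets are taken in a fixed order, with $\bigwedge\emptyset=\top$ and $\bigvee\emptyset=\bot$. We write $X\backslash\Box_i$ for $\{\phi\mid\Box_i\phi\in X\}$. Both $\Box_i$ and $\nabla_i$ count as modal operators, and the \emph{depth} of a formula is the maximal nesting of modal operators in it.

A model $\M=\langle S,O,\{\to_i\mid i\in\Ag\},V,V_\D\rangle$ consists of non-empty sets $S$ of worlds and $O$ of values, binary relations $\to_i$ on $S$, and functions $V:\BP\to\mathcal P(S)$ and $V_\D:\D\times S\to O$. The class of all models is \Kclass. Letters and connectives are interpreted as usual, and
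$$\begin{array}{|lll|}
\hline
\M,s\vDash\Box_i\phi&\Leftrightarrow&\M,t\vDash\phi\text{ whenever }s\to_i t\\
\M,s\vDash\nabla_i(\phi,d)&\Leftrightarrow&V_\D(d,\cdot)\text{ is constant on }\{t\mid s\to_i t\text{ and }\M,t\vDash\phi\}\\
\hline
\end{array}$$
where every function is constant on the empty set. The system \SLKvr\ is:
\begin{center}
\begin{tabular}{ll}
\TAUT & instances of propositional tautologies\\
\AxK & $\Box_i(\phi\to\psi)\to(\Box_i\phi\to\Box_i\psi)$\\
\DISTV & $\Box_i(\phi\to\psi)\to(\nabla_i(\psi,d)\to\nabla_i(\phi,d))$\\
\VBOT & $\nabla_i(\bot,d)$\\
\VOR & $\Diamond_i(\phi\land\psi)\land\nabla_i(\phi,d)\land\nabla_i(\psi,d)\to\nabla_i(\phi\lor\psi,d)$\\[3pt]
\MP & from $\phi$ and $\phi\to\psi$ infer $\psi$\\
\NEC & from $\phi$ infer $\Box_i\phi$\\
\RE & from $\psi\leftrightarrow\chi$ infer $\phi\leftrightarrow\phi[\psi/\chi]$
\end{tabular}
\end{center}
A set is \emph{consistent} if it has no finite subset $X$ with $\vdash\neg\bigwedge X$. Strong completeness means that every consistent set is true at some world of some model.

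The \emph{atoms} of $\phi$ are the formulas of the forms $p$, $\Box_i\psi$ and $\nabla_i(\psi,d)$ that occur in $\phi$ outside the scope of all modal operators. So $\phi$ is a Boolean combination of its atoms. A \emph{row} of $\phi$ is a truth assignment to its atoms that makes $\phi$ true, written as the set of the true atoms and the negations of the false ones. By \TAUT, $\phi$ is equivalent to the disjunction of the formulas $\bigwedge X$ over its rows $X$. Hence a consistent formula has a consistent row, and a formula with a satisfiable row is satisfiable.

\section{Completeness}

We reduce a row to finitely many formulas of smaller depth, in such a way that consistency passes down to these formulas and satisfiability passes back up.

\begin{definition}\label{def}
Let $X$ be a row. A \emph{grouping} $\pi$ of $X$ gives, for each $i$ and $d$, a partition $\pi(i,d)$ of
$$G_X(i,d)=\{\phi\mid\nabla_i(\phi,d)\in X\}$$
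into non-empty blocks (so there are no blocks if $G_X(i,d)$ is empty). The finite set $X^\pi$ consists of $X$ and, for all $i$ and $d$, the formulas
\begin{align}
&\textstyle\Box_i\neg(\bigvee B\land\bigvee C)&&\text{for distinct }B,C\in\pi(i,d),\label{apart}\\
&\textstyle\neg\Box_i(\phi\to\bigvee B)&&\text{for }\neg\nabla_i(\phi,d)\in X\text{ and }B\in\pi(i,d)\cup\{\emptyset\}.\label{escape}
\end{align}
The \emph{demands} of $X^\pi$ are the formulas
$$\textstyle\delta_{i,\psi}=\neg\psi\land\bigwedge(X^\pi\backslash\Box_i)\qquad\text{for }\neg\Box_i\psi\in X^\pi.$$
\end{definition}

Each demand is a Boolean combination of formula arguments of modal atoms from $X$. So if $X$ is a row of $\phi$, every demand has smaller depth than $\phi$, and there are no demands when $\phi$ has depth $0$.

\begin{lemma}\label{down}
Every consistent row $X$ has a grouping $\pi$ such that all demands of $X^\pi$ are consistent.
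\end{lemma}
\begin{proof}
Extend $X$ to a maximal consistent set $\Gamma$. For each $i$ and $d$, consider the partitions of $G_X(i,d)$ in which every block $B$ satisfies $\nabla_i(\bigvee B,d)\in\Gamma$. The partition into singletons is one of them. Let $\pi(i,d)$ be one with the fewest blocks. We claim that $X^\pi\subseteq\Gamma$.
\begin{itemize}
\item If a formula in (\ref{apart}) is not in $\Gamma$, then $\Diamond_i(\bigvee B\land\bigvee C)\in\Gamma$. By \VOR\ and \RE, $\nabla_i(\bigvee(B\cup C),d)\in\Gamma$. So $B$ and $C$ can be merged, contrary to minimality.
\item In (\ref{escape}) we have $\nabla_i(\bigvee B,d)\in\Gamma$, by the choice of $\pi$ or, if $B=\emptyset$, by \VBOT. As $\neg\nabla_i(\phi,d)\in\Gamma$, \DISTV\ gives $\neg\Box_i(\phi\to\bigvee B)\in\Gamma$.
\end{itemize}
If a demand $\delta_{i,\psi}$ were inconsistent, we would have $\vdash\bigwedge(X^\pi\backslash\Box_i)\to\psi$. Then \NEC\ and \AxK\ would give $\Box_i\psi\in\Gamma$, although $\neg\Box_i\psi\in X^\pi\subseteq\Gamma$.
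\end{proof}

\begin{lemma}\label{up}
If a row $X$ has a grouping $\pi$ such that all demands of $X^\pi$ are satisfiable, then $X$ is satisfiable.
\end{lemma}
\begin{proof}
For each demand $\delta_{i,\psi}$ take a model with a world $t_{i,\psi}$ satisfying it, and form the disjoint union of these models. Add a root $r$ at which exactly the letters in $X$ are true. For each $t_{i,\psi}$ give $r$ two new $i$-successors, called \emph{twins}, each with the same letters and the same successors as $t_{i,\psi}$.

Truth at a world depends only on its letters and on the part of the model reachable from it in one or more steps. Thus, whatever values we assign at the new worlds, the twins of $t_{i,\psi}$ satisfy exactly the formulas that $t_{i,\psi}$ satisfied in its own model. By the definition of the demands, $r$ therefore satisfies all members of $X^\pi$ of the forms $\Box_i\psi$ and $\neg\Box_i\psi$, including (\ref{apart}) and (\ref{escape}).

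Each twin $u$ is an $i$-successor of $r$ for exactly one $i$. For $d\in\D$ put
$$V_\D(d,u)=\begin{cases}B&\text{if }B\in\pi(i,d)\text{ and }u\vDash\bigvee B,\\ u&\text{if there is no such block.}\end{cases}$$
This is well defined by (\ref{apart}). Put also $V_\D(d,r)=r$, and add the blocks and the new worlds to $O$ as distinct values. It remains to check the $\nabla$-formulas of $X$ at $r$.
\begin{itemize}
\item Let $\nabla_i(\phi,d)\in X$. Then $\phi$ lies in a block $B\in\pi(i,d)$, and $d$ has value $B$ at every $i$-successor of $r$ that satisfies $\phi$.
\item Let $\neg\nabla_i(\phi,d)\in X$. By (\ref{escape}) for $\emptyset$, some $i$-successor $u$ of $r$ satisfies $\phi$. If $V_\D(d,u)=u$, then the other twin satisfies $\phi$ and gives $d$ a different value. If $V_\D(d,u)$ is a block $B$, then (\ref{escape}) for $B$ provides an $i$-successor satisfying $\phi\land\neg\bigvee B$, and there the value of $d$ is not $B$.
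\end{itemize}
Hence $r$ satisfies $X$.
\end{proof}

\begin{theorem}\label{complete}
\SLKvr\ is sound and strongly complete for \LKvr\ over \Kclass.
\end{theorem}
\begin{proof}
The axioms \DISTV, \VBOT\ and \VOR\ are valid because constancy of a function passes to subsets, holds on the empty set, and passes to the union of two intersecting sets. The rest of soundness is as in basic modal logic.

Every consistent formula $\phi$ is satisfiable, by induction on depth. Indeed, take a consistent row $X$ of $\phi$ and a grouping as in Lemma~\ref{down}. The demands, if there are any, are consistent and have smaller depth, so they are satisfiable. By Lemma~\ref{up}, so are $X$ and $\phi$.

Now let $\Delta$ be a consistent set. We have just seen that its finite subsets are satisfiable. Our models are exactly the first-order structures with two sorts $S$ and $O$, predicates $p$ and relations $\to_i$ on $S$, and functions $d:S\to O$. The truth conditions translate each formula $\phi$ into a first-order formula $\phi^*(x)$; for instance, $\nabla_i(\phi,d)$ becomes
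$$\forall y\,\forall z\,\big((x\to_i y)\land(x\to_i z)\land\phi^*(y)\land\phi^*(z)\ \Rightarrow\ d(y)=d(z)\big).$$
By the compactness theorem, a set of many-sorted first-order formulas is satisfiable if its finite subsets are \cite[Section 4.3]{Enderton}. So $\{\phi^*(x)\mid\phi\in\Delta\}$, and with it $\Delta$, is satisfiable.
\end{proof}

\section{Complexity}

\subsection{Rules of tableau}

Definition~\ref{def} already describes a tableau: choose a row and a grouping, then continue with every demand. The procedure $\Sat(\phi)$ searches it depth first.
\begin{enumerate}
\item Run through the rows $X$ of $\phi$ and the groupings $\pi$ of $X$. For each pair, call $\Sat$ on the demands of $X^\pi$, one at a time.
\item Accept if for some pair all these calls accept. Otherwise reject.
\end{enumerate}

\begin{lemma}\label{correct}
$\Sat(\phi)$ terminates, and it accepts if and only if $\phi$ is satisfiable.
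\end{lemma}
\begin{proof}
By induction on depth, it suffices to show that $\phi$ is satisfiable if and only if, for some $X$ and $\pi$, all demands of $X^\pi$ are. Lemma~\ref{up} gives one direction. Lemma~\ref{down} gives the other, since consistency and satisfiability coincide by Theorem~\ref{complete}.
\end{proof}

\begin{theorem}
The satisfiability problem for \LKvr\ over \Kclass\ is \PSPACE-complete.
\end{theorem}
\begin{proof}
Let the input $\phi_0$ have length $n$. Demands are Boolean combinations of arguments of modal atoms. So, by induction on $k$, every atom of a formula at recursion level $k$ occurs in $\phi_0$ under exactly $k$ modal operators. For a fixed $k$ these occurrences do not overlap, so every row $X$ in the computation has total length $O(n)$. Each member of $X$ contributes to $O(n)$ of the formulas (\ref{apart}) and (\ref{escape}). Hence $X^\pi$ and each of its demands have length $O(n^2)$.

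A call stores its argument and the current row, grouping and demand. Rows can be enumerated as truth assignments to at most $n$ atoms, and groupings as Boolean matrices of size at most $n\times n$. So a call needs space $O(n^2)$. At most $n+1$ calls are active at once, and $\Sat$ runs in space $O(n^3)$.

For the lower bound, the formulas with one agent and without $\nabla$ form the basic modal logic $\mathbf K$, whose satisfiability problem is \PSPACE-hard \cite{Ladner}.
\end{proof}

\section{Conclusion}

Both theorems of \cite{Ding} follow from Lemmas~\ref{down} and~\ref{up}. The three axioms for $\nabla$ are each invoked once in the first lemma, and values are assigned only in the second.

Ding also asked whether his tableau, or a variant of it, yields a derivation of $\neg\phi$ when $\phi$ is unsatisfiable. The present variant does. If $\Sat(\phi)$ rejects, then each $X^\pi$ has a rejected demand. Recursively we derive the negation of that demand, and then $\neg\bigwedge X^\pi$ by \NEC\ and \AxK. The proof of $X^\pi\subseteq\Gamma$ in Lemma~\ref{down} works for any Boolean valuation that satisfies $X$ and finitely many explicit instances of \VBOT, \VOR, \DISTV\ and \RE, formed from the conditions in $X$ and the disjunctions of subsets of the sets $G_X(i,d)$. So $\bigwedge X\to\bigvee_\pi\bigwedge X^\pi$ follows from these instances by \TAUT\ and \MP. This gives $\neg\bigwedge X$ for every row $X$, and hence $\neg\phi$.

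Like the results of \cite{Ding}, ours concern arbitrary models. Lemma~\ref{up} uses the fact that the values at a new world do not affect truth at that world. This fails on reflexive models, so the S5 logic would need a further argument.

\end{document}
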